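\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand\vec[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\vec X}
\newcommand{\y}{\vec y}
\newcommand{\vw}{\vec w}
\newcommand{\vv}{\vec v}
\newcommand{\vu}{\vec u}
\newcommand{\wopt}{\vw^*}
\newcommand{\hyp}{\widehat{\vw}}
\newcommand{\wtil}{\widetilde{\vw}}
\newcommand{\noise}{\bm\xi}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\Gauss}{\mathcal N}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\colspan}{\mathsf{colspan}}
\newcommand{\two}[1]{\|#1\|_2}
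\newcommand{\wn}[1]{\|#1\|_{1,I}}

\title{Sparse Linear Regression on Random Supports is Easy by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression we observe a matrix $\X\in\R^{N\times d}$ and noisy labels $\y=\X\wopt+\noise$, where $\wopt$ has $k$ non-zero entries, and we wish to estimate $\X\wopt$. Chandrasekaran, Meka and Stavropoulos proved that if the support of $\wopt$ is random, a polynomial-time algorithm reaches prediction error $\epsilon$ on any design with $N=\poly(k,\log d,\log\log\kappa,1/\epsilon)$ rows. Here $\kappa$ is the sparse condition number of $\X$. Their proof builds a preconditioner by two nested rounds of iterative improvement.

We give a short proof that needs no iteration. The algorithm picks a random set of columns, weights each coordinate by the distance from its column to their span, and solves one weighted Lasso. It works because the first of $m+1$ i.i.d.\ numbers is strictly the smallest with probability at most $1/(m+1)$. The resulting theorem is also stronger: the condition number disappears, and the dependence of the sample bound on the sparsity drops from $k^4$ to $k^2$.
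\end{abstract}

\section{Introduction}

An instance of \emph{sparse linear regression} consists of a design matrix $\X\in\R^{N\times d}$ and labels
\[
\y=\X\wopt+\noise,
\]
where the unknown vector $\wopt$ has at most $k$ non-zero entries and the noise $\noise$ is $\sigma$-sub-gaussian and independent of $\X$. An estimate $\vw$, which need not be sparse, is judged by its \emph{prediction error}
\[
\err(\vw)=\frac1N\two{\X(\vw-\wopt)}^2 .
\]

\paragraph{Worst-case supports} Trying every support gives error $O(\sigma^2k\log(d)/N)$ in time roughly $d^k$. No polynomial-time algorithm is known to come close to this on every instance. There are hardness results for algorithms whose output must be sparse \cite{Nat95,ZWJ14}, including a recent conditional one stated in terms of the condition number \cite{LMW26}. Guarantees for the Lasso \cite{Tib96} and its preconditioned variants \cite{KKMR23,KKMR24} ask that the design be well conditioned or have some other structure.

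\paragraph{Random supports} Chandrasekaran, Meka and Stavropoulos \cite{CMS25} showed that almost nothing need be assumed about $\X$ if the support is random. Suppose that $\X\wopt$ and all columns of $\X$ have norm at most $\sqrt N$. Let $\kappa$ be the supremum of $\two{\vw}$ over $k$-sparse $\vw$ with $\two{\X\vw}=\sqrt N$. Their main theorem \cite[Theorem~1.2]{CMS25} gives an algorithm with run-time $\poly(N,d,\log\kappa,1/\delta)$ which, on a $1-\delta$ fraction of supports, achieves
\begin{equation}\label{eq:cms}
\err(\hyp)\le \frac{C\sigma k\log\log\kappa}{\sqrt N}\Big(\frac{k}{\sqrt\delta}+\sqrt{\log d}\Big)
\end{equation}
with probability $0.9$. (The factor $\log\log\kappa$ is understood to be at least $1$.)

Theirs is the only earlier proof we know of. Most of it goes into constructing a change of basis. An inner procedure searches for $k-1$ columns that nearly span many others, updates the basis, and repeats, while maintaining the sparsity pattern of the inverse. This replaces a bound on the coefficients by its square root. An outer loop runs the procedure $\log\log\kappa$ times.

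\subsection*{Our results}

We show that one non-adaptive random sample can replace this entire construction.

\begin{theorem}\label{thm:main}
Let $\X\in\R^{N\times d}$ be any matrix, $k\in[d]$ and $\delta\in(0,1)$. At least a $1-\delta$ fraction of the sets $S\in\binom{[d]}k$ have the following property. For every $\wopt$ supported on $S$ with $\two{\X\wopt}\le\sqrt N$ and every $\sigma$-sub-gaussian $\noise$, the output $\hyp$ of Algorithm~\ref{alg} on $\y=\X\wopt+\noise$ satisfies
\[
\err(\hyp)\le\frac{C\sigma k}{\sqrt N}\Big(\frac1{\sqrt\delta}+\sqrt{\log d}\Big)
\]
with probability at least $0.9$ over the noise and the algorithm's random choices. Here $C$ is a universal constant. The run-time is $\poly(N,d,1/\delta)$.
\end{theorem}

This implies \eqref{eq:cms}. It removes the factor $\log\log\kappa$, as well as a factor $k$ from the first term, so that $N=O(\sigma^2k^2(1/\delta+\log d)/\epsilon^2)$ rows suffice for error $\epsilon$. The columns may have any norms and $\kappa$ may be infinite. The algorithm is told neither $\kappa$ nor $\sigma$.

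The same improvements carry over to the companion result on Gaussian designs \cite[Theorem~1.5]{CMS25}.

\begin{theorem}\label{thm:gauss}
There is a $\poly(N,d,1/\delta)$-time randomized algorithm with the following guarantee. Let $\Sig\in\R^{d\times d}$ be an unknown positive semi-definite matrix, $k\in[d]$ and $\epsilon,\delta\in(0,1)$. For at least a $1-\delta$ fraction of $S\in\binom{[d]}k$, and every $\wopt$ supported on $S$ with $\two{\Sig^{1/2}\wopt}\le1$, given
\[
N\ge \frac{C(1+\sigma^2)k^2\log(2d)}{\epsilon^2\delta}
\]
i.i.d.\ samples $(\vec x,\wopt\cdot\vec x+\xi)$, it returns $\hyp$ such that $\two{\Sig^{1/2}(\hyp-\wopt)}^2\le\epsilon$ with probability at least $0.9$. Here $\vec x\sim\Gauss(\vec 0,\Sig)$, and $\xi$ is centered, $\sigma$-sub-gaussian and independent of $\vec x$.
\end{theorem}

\paragraph{Order of quantifiers} The exceptional supports are determined by $k$, $\delta$ and $\X$ (or $\Sig$) alone. In particular, the entries of $\wopt$ may be chosen adversarially after $S$ is drawn.

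\section{Notation}

We write $\X^{(j)}$ for column $j$ of $\X$, and $\X_T$ for the submatrix of columns indexed by $T$. The family of $k$-element subsets of $[d]$ is $\binom{[d]}k$. For $j\in[d]$ and $T\subseteq[d]$, let
\[
\rho_j(T)=\mathrm{dist}\big(\X^{(j)},\colspan(\X_T)\big),
\]
where the distance is Euclidean and the span of no columns is $\{\vec 0\}$. Enlarging $T$ cannot increase $\rho_j(T)$, and $\rho_j(T)=0$ if $j\in T$. A set $I\subseteq[d]$ defines the weighted $\ell_1$ seminorm
\[
\wn{\vw}=\sum_{j=1}^d\rho_j(I)\,|w_j| .
\]
A random vector $\noise$ is \emph{$\sigma$-sub-gaussian} if $\Pr[|\noise\cdot\vu|>t]\le2e^{-t^2/(2\sigma^2)}$ whenever $\two{\vu}\le1$ and $t>0$. Integrating the tail gives $\E(\noise\cdot\vu)^2\le4\sigma^2$ for such $\vu$. The letter $C$ denotes universal constants. As usual, run-times suppress a polynomial in the bit length of the input numbers.

\section{Proof Overview}

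\subsection{Choosing the Weights}

The error of the Lasso is controlled by the $\ell_1$ norm of $\wopt$, so we should ask how large a coefficient can be. If $\vw$ is supported on $S$ and $j\in S$, then
\begin{equation}\label{eq:coef}
\rho_j(S\setminus\{j\})\,|w_j|\le\two{\X\vw}.
\end{equation}
Indeed, for $w_j\ne0$ the vector $\X\vw/w_j$ equals $\X^{(j)}$ minus an element of $\colspan(\X_{S\setminus\{j\}})$.

Thus $\rho_j(S\setminus\{j\})$ would be a natural weight for coordinate $j$, and any smaller weight also satisfies \eqref{eq:coef}. We do not know $S\setminus\{j\}$. But it is just a random set of $k-1$ indices, and we can draw many such sets ourselves. The unknown set is unlikely to approximate $\X^{(j)}$ better than all of ours do.

\begin{algorithm}[ht]
\caption{Lasso with sampled weights}\label{alg}
\DontPrintSemicolon
\KwIn{$\X\in\R^{N\times d}$, $\y\in\R^N$, $k\in[d]$, $\delta\in(0,1)$}
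Draw $m=\lceil100k/\delta\rceil$ independent uniform sets $T_1,\dots,T_m\in\binom{[d]}{k-1}$, and let $I$ be their union.\;
Let $\wtil$ minimize $\two{\y-\X\vw}^2$ subject to $\wn{\vw}\le k\sqrt N$.\;
Return $\hyp=\wtil$ if $\two{\X\wtil}\le2\sqrt N$, and $\hyp=\vec 0$ otherwise.\;
\end{algorithm}

\subsection{Two Lemmas and the Main Theorem}

\begin{definition}[Good set]
A set $I$ is \emph{good for} $S\in\binom{[d]}k$ if $\wn{\vw}\le k\two{\X\vw}$ for all $\vw$ supported on $S$.
\end{definition}

\begin{lemma}[A random set is good]\label{lem:sample}
Fix $\X$. Let $S\in\binom{[d]}k$ and $T_1,\dots,T_m\in\binom{[d]}{k-1}$ be independent and uniform. Then $I=T_1\cup\dots\cup T_m$ is good for $S$ with probability at least $1-k/(m+1)$.
\end{lemma}

\begin{lemma}[Weighted Lasso]\label{lem:lasso}
Fix $\X$, $I$ and a set $K$ with $\wopt\in K\subseteq\{\vw:\wn{\vw}\le B\}$. Let $\y=\X\wopt+\noise$ with $\sigma$-sub-gaussian $\noise$, and let $\wtil$ minimize $\two{\y-\X\vw}^2$ over $K$. With probability at least $0.98$,
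\[
\two{\X(\wtil-\wopt)}^2\le C\big(\sigma^2|I|+\sigma B\sqrt{\log(2d)}\big).
\]
\end{lemma}

Sections~\ref{sec:one} and~\ref{sec:two} prove these lemmas from first principles. We first deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sample}, the probability over $S$ and $I$ that $I$ is not good for $S$ is at most $\delta/100$. By Markov's inequality, all but a $\delta$ fraction of the sets $S$ satisfy $\Pr_I[I\text{ is good for }S]\ge0.99$. Fix such an $S$, and $\wopt$ as in the theorem.

If $I$ is good for $S$, then $\wopt$ is feasible in Line~2. Also $|I|\le101k^2/\delta$. So Lemma~\ref{lem:lasso} gives, with total probability at least $0.97$,
\begin{equation}\label{eq:fine}
\err(\wtil)\le C\Big(\frac{\sigma^2k^2}{\delta N}+\sigma k\sqrt{\frac{\log(2d)}N}\Big).
\end{equation}
Line~3 ensures $\err(\hyp)\le\min\{9,\err(\wtil)\}$: if it keeps $\wtil$ then $\two{\X(\wtil-\wopt)}\le3\sqrt N$, and otherwise $\err(\vec 0)\le1<\err(\wtil)$. Applying $\min\{9,t\}\le3\sqrt t$ to the first term of \eqref{eq:fine}, and $\sqrt{\log(2d)}\le1+\sqrt{\log d}$ to the second, gives the stated bound.

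The weights are computed by orthogonal projection. With auxiliary variables $t_j\ge\pm w_j$, Line~2 minimizes a convex quadratic under $2d+1$ linear constraints. Such programs, with rational data, can be solved exactly in polynomial time \cite{KTK79}.\footnote{To keep the data rational, compute from $\rho_j(I)^2/N$ a rational $r_j$ between $\rho_j(I)/\sqrt N$ and twice that value, and use the constraint $\sum_jr_j|w_j|\le2k$. The feasible set $K$ then contains that of Line~2, and Lemma~\ref{lem:lasso} applies with $B=2k\sqrt N$.}
\end{proof}

\paragraph{Relation to earlier work} The two-phase plan comes from \cite{CMS25}: free $O(k^2/\delta)$ coordinates (up to their $\log\log\kappa$ factors) and put an $\ell_1$ constraint on the rest. So does the idea of viewing $S$ as one index plus a random $(k-1)$-set, and of sampling such sets. Leaving a few coordinates unregularized appears earlier in \cite{KKMR23}, and rescaling coordinates before the Lasso in \cite{KKMR24}. Dalalyan, Hebiri and Lederer \cite{DHL17} used the distances $\rho_j(T)$, and the corresponding splitting of the noise, to analyze the ordinary Lasso. Lemma~\ref{lem:lasso} is the standard ``slow rate'' argument with this splitting, and is a variant of \cite[Theorem~5.1]{CMS25}.

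The new step is Lemma~\ref{lem:sample}, which takes the place of all of \cite[Section~4]{CMS25}. Its proof is a symmetry argument of the kind used in conformal prediction \cite{VGS05} and in the sampling lemma of G\"artner and Welzl \cite{GW01}. Where \cite{CMS25} tests coefficients against the thresholds $\kappa^{1/2},\kappa^{1/4},\dots$, we only compare distances with one another. This is why $\kappa$ never enters.

\section{Phase 1: A Random Set is Good}\label{sec:one}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Call $j\in[d]$ \emph{bad} if $j\in S$ and $\rho_j(I)>\rho_j(S\setminus\{j\})$. If no index is bad, summing \eqref{eq:coef} over $j\in S$ shows that $I$ is good for $S$.

Fix $j$. If $j$ is bad then $\rho_j(I)>0$, so $j\notin I$. Hence $j$ can be bad only on the event
\[
E_j=\{j\in S,\ j\notin T_1,\ \dots,\ j\notin T_m\},
\]
which has probability at most $k/d$. Conditioned on $E_j$, the sets $T_0=S\setminus\{j\},T_1,\dots,T_m$ are independent uniform $(k-1)$-subsets of $[d]\setminus\{j\}$. So the numbers $\rho_j(T_0),\dots,\rho_j(T_m)$ are i.i.d. If $j$ is bad, then
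\[
\rho_j(T_0)<\rho_j(I)\le\rho_j(T_i)\qquad\text{for all }i\in[m],
\]
so the first of these numbers is strictly the smallest. By symmetry, this has conditional probability at most $1/(m+1)$. A union bound shows that some index is bad with probability at most $d\cdot\frac kd\cdot\frac1{m+1}=\frac k{m+1}$.
\end{proof}

\section{Phase 2: Regression with the Sampled Weights}\label{sec:two}

\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
Let $\vec P$ be the orthogonal projection onto $\colspan(\X_I)$. Write $\X^{(j)}=\vec P\X^{(j)}+\rho_j(I)\vec z_j$ with $\two{\vec z_j}\le1$, and set $M=\max_j|\noise\cdot\vec z_j|$. The vector $\vv=\wtil-\wopt$ satisfies $\wn{\vv}\le2B$. Expanding $\two{\y-\X\wtil}^2\le\two{\y-\X\wopt}^2$ gives
\begin{align*}
\two{\X\vv}^2\le2\,\noise\cdot\X\vv
&=2\,(\vec P\noise)\cdot\X\vv+2\sum_j\rho_j(I)\,v_j\,(\noise\cdot\vec z_j)\\
&\le\tfrac12\two{\X\vv}^2+2\two{\vec P\noise}^2+4BM .
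\end{align*}
Thus $\two{\X\vv}^2\le4\two{\vec P\noise}^2+8BM$.

Summing over an orthonormal basis of $\colspan(\X_I)$ gives $\E\two{\vec P\noise}^2\le4\sigma^2|I|$. By Markov's inequality, $\two{\vec P\noise}^2\le400\sigma^2|I|$ with probability at least $0.99$. By a union bound, $M\le\sigma\sqrt{2\log(200d)}$ with probability at least $0.99$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{The Gaussian Design Setting}

For Theorem~\ref{thm:gauss} we must also pass from the sample to the population. We use the following inequality of Raskutti, Wainwright and Yu.

\begin{theorem}[{\cite[Theorem~1]{RWY10}}]\label{thm:rwy}
There are universal constants $c,c'>0$ such that the following holds. If $\vec Z\in\R^{N\times p}$ has i.i.d.\ rows from $\Gauss(\vec 0,\bm\Gamma)$ and $\max_j\bm\Gamma_{jj}\le1$, then with probability at least $1-c'e^{-cN}$,
\[
\frac{\two{\vec Z\vu}}{\sqrt N}\ge\frac14\two{\bm\Gamma^{1/2}\vu}-9\sqrt{\frac{\log p}N}\,\|\vu\|_1\qquad\text{for all }\vu\in\R^p .
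\]
\end{theorem}

\begin{lemma}[Generalization]\label{lem:gen}
Fix $I\subseteq[d]$, and let $\X$ have $N\ge C(|I|+1)\log(2d)$ i.i.d.\ rows from $\Gauss(\vec 0,\Sig)$. With probability at least $0.98$,
\[
\two{\Sig^{1/2}\vv}\le\frac{8}{\sqrt N}\two{\X\vv}+\frac{144\sqrt{\log d}}{N}\wn{\vv}\qquad\text{for all }\vv\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $\vec x\sim\Gauss(\vec 0,\Sig)$, and let the entries of $\vec g$ be an orthonormal basis, in $L^2$, of the span of $\{x_i\}_{i\in I}$. Let $J$ index the $x_j$ outside this span. For $j\in J$, write $x_j$ as a linear function of $\vec g$ plus $\tau_jh_j$, where $\tau_j>0$ and $h_j$ is a standard Gaussian independent of $\vec g$. For every $\vv$ we then have
\[
\vv\cdot\vec x=\vec a\cdot\vec g+\sum_{j\in J}\tau_jv_jh_j
\]
for some $\vec a$. Since $\vec a\cdot\vec g$ is an orthogonal projection of $\vv\cdot\vec x$, we have $\|\vec a\|_1\le\sqrt{|I|}\,\two{\vec a}\le\sqrt{|I|}\,\two{\Sig^{1/2}\vv}$.

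The vector $(\vec g,(h_j)_{j\in J})$ is a linear function of $\vec x$ with at most $d$ entries, each of variance $1$. Apply Theorem~\ref{thm:rwy} to its values on the rows of $\X$. With probability at least $0.99$, every $\vv$ satisfies
\[
\two{\Sig^{1/2}\vv}\le\frac4{\sqrt N}\two{\X\vv}+36\sqrt{\frac{\log d}N}\Big(\sqrt{|I|}\,\two{\Sig^{1/2}\vv}+\sum_{j\in J}\tau_j|v_j|\Big).
\]
For large $C$, the coefficient of $\two{\Sig^{1/2}\vv}$ on the right is at most $1/2$. We may therefore drop that term at the cost of doubling the others.

It remains to bound $\tau_j$. Given $\X_I$, the column $\X^{(j)}$ is a fixed vector of $\colspan(\X_I)$ plus $\tau_j$ times a standard Gaussian vector. So $\rho_j(I)^2/\tau_j^2$ is chi-squared with at least $N-|I|\ge N/2$ degrees of freedom, and it falls below $N/4$ with probability $e^{-\Omega(N)}$. By a union bound, $\tau_j\le2\rho_j(I)/\sqrt N$ for all $j\in J$ with probability at least $0.99$.
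\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Arrange the samples as $(\X,\y)$. Run Lines~1 and~2 of Algorithm~\ref{alg} with radius $10k\sqrt N$ in place of $k\sqrt N$, and return $\hyp=\wtil$. The noise vector has independent centered $\sigma$-sub-gaussian entries, so it is $O(\sigma)$-sub-gaussian \cite[Proposition~2.6.1]{Ver18}.

Lemma~\ref{lem:sample} holds for every value of $\X$. By Markov's inequality, all but a $\delta$ fraction of the sets $S$ satisfy $\Pr_{\X,I}[I\text{ is good for }S]\ge0.99$. Fix such an $S$, and $\wopt$ as in the theorem. Since $\E\two{\X\wopt}^2\le N$, we have $\two{\X\wopt}\le10\sqrt N$ with probability at least $0.99$. When both events hold, $\wopt$ is feasible, and so $\wn{\hyp-\wopt}=O(k\sqrt N)$. Lemmas~\ref{lem:lasso} and~\ref{lem:gen} now give, with total probability at least $0.94$,
\[
\two{\Sig^{1/2}(\hyp-\wopt)}^2=O\Big(\frac{\sigma^2k^2}{\delta N}+\sigma k\sqrt{\frac{\log(2d)}N}+\frac{k^2\log d}N\Big).
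\]
This is at most $\epsilon$ for the stated $N$.
\end{proof}

\section{Conclusions}

On random supports, the distances to the span of $O(k^2/\delta)$ random columns are all the preconditioning the Lasso needs. The set of columns can be chosen before seeing the design. Two questions raised in \cite{CMS25} are not settled by our argument. The first is whether the sample complexity can scale as $1/\epsilon$; only the second term of \eqref{eq:fine} stands in the way. The second is whether supports with much less entropy can be handled.

\end{document}
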